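# Exact recovery in heterogeneous angular synchronization without orthogonality or separated weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-synchronization, each edge of a random graph of average degree $d$ reports the offset of one of $k$ unknown vectors of angles, the $l$-th with probability $p_l$, or else a uniform outlier. Cucuringu and Tyagi proved approximate recovery when the $p_l$ are distinct and the vectors are orthogonal up to an error doubly exponentially small in $k$. We assume only that two vectors rarely have exactly the same offset, which allows equal weights and arbitrarily high correlation. Once $dp^2$ exceeds a constant, a polynomial-time algorithm recovers every vector with $p_l\ge p$ exactly, except at $ne^{-(1-\varepsilon)dp_l}$ of the $n$ vertices. This exponent is optimal, and it gives the sharp threshold $dp_l=\log n$ for exact recovery. The assumption on coinciding offsets is optimal up to a constant factor. We also improve the dependence of the original spectral guarantee on orthogonality to a linear one.

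## 1 Introduction

Group synchronization asks for $n$ elements of a group, given corrupted values of some of their ratios. For SO(2) this is the angular synchronization problem of Singer [20]. Motivated by molecules with several conformations and rankings with several judges, Cucuringu and Tyagi [6] introduced *$k$-synchronization*. Here $k$ groups of angles share one vertex set, and the group behind each measurement is hidden.

They showed that the top $k$ eigenvectors of the measurement matrix correlate with the $k$ groups, provided the groups are nearly orthogonal and are sampled at distinct rates. Working in their model, we replace these two hypotheses by a single non-degeneracy condition, and we strengthen correlation to exact recovery.

**Notation.** Angles lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$. The letter $C$ denotes absolute constants that may change from line to line. For $\phi,\theta\in\mathbb T^n$, let
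$$\operatorname{err}(\phi,\theta)=\min_{c\in\mathbb T}\#\{i:\phi_i\ne\theta_i+c\}.$$
In running times, adding, subtracting or comparing two angles costs one step.

**Paper outline.** Section 2 reviews earlier work, and Section 3 gives the model and our contributions. Section 4 contains the main theorem. Section 5 treats the spectral method, Section 6 gives lower bounds, and Section 7 lists open problems. Most proofs are in the appendices.

## 2 Earlier work on synchronization with outliers

**One group of angles.** Exact recovery for $k=1$ has been obtained by convex relaxation [21], subgradient descent [17] and cycle consistency [15, 16]. With edge probability $\lambda$ and inlier probability $p$, the method of [17] needs $n/\log n\gtrsim\lambda^{-2}p^{-7}$. The requirement of [16] approaches $n/\log n\gtrsim\lambda^{-1-\epsilon}p^{-7/3}$ as its cycle length, and with it the exponent of its running time, grows. Information-theoretic limits over finite alphabets are studied in [5].

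**Several groups.** He et al. [11] give a neural method for $k$-synchronization, with stationarity and stability results. In [8] the hidden classes belong to the vertices, whereas here they belong to the edges. Mixture matrix completion [19] is the analogous problem for real low-rank matrices. To our knowledge, [6] remains the best recovery guarantee for the present model.

**Unique games and sums of squares.** Offset constraints form a unique game, and we work with its label-extended graph. We use the sum-of-squares relaxation [13, 18] and round it by conditioning [4]. Measuring overlaps with all shifts of an assignment is an idea from [2]. Listing solutions by repeatedly solving and excluding appears in [7]. Those two papers treat finite alphabets and assignments that satisfy almost all constraints. Our alphabet is infinite, and a true assignment may satisfy only a $1/k$ fraction.

We also borrow the second-moment argument behind the Johnson bound [12], degree trimming [9, 14], comparison of trace moments [3], and edge splitting followed by a local vote [1].

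## 3 $k$-synchronization: model, known guarantee, & new results

### 3.1 Erdős–Rényi measurement model

Fix $\theta_1,\dots,\theta_k\in\mathbb T^n$ and weights $p_1\ge\dots\ge p_k>0$ with $\sum_lp_l\le1$. Let $G\sim G(n,\lambda)$ and $d=n\lambda$. Independently for each edge, we observe $\Theta_{ij}=-\Theta_{ji}$, where
$$\Theta_{ij}=\begin{cases}\theta_{l,i}-\theta_{l,j}&\text{with probability }p_l,\quad l=1,\dots,k,\\ \text{uniform on }\mathbb T&\text{with probability }1-\sum_lp_l.\end{cases}$$
The edges drawn from group $l$ form a hidden graph $G_l$. All parameters may depend on $n$.

**The known guarantee.** Put $z_l=n^{-1/2}(e^{\iota\theta_{l,i}})_i$ and $\delta=\max_{l\ne l'}|\langle z_l,z_{l'}\rangle|$, and let $p_{k+1}=0$. Let $v_j$ be the $j$-th eigenvector of the matrix $H$ with entries $e^{\iota\Theta_{ij}}$ on the edges and zero elsewhere. Theorem 2 of [6] states that, with high probability,
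$$|\langle v_j,z_j\rangle|^2\ge1-\Big(\sqrt{\psi_j(\delta)}+\frac{\mu}{1-\mu}\Big)^2,$$
where $\psi_j(\delta)$ is proportional to $\delta^{2^{1-j}}$. It requires $d\gtrsim\log n$ and $d\gtrsim\mu^{-2}\max_j(p_j-p_{j+1})^{-2}$, hence $d\gtrsim k^4$. Its conditions on the $\psi_j$ force $\delta$ to be doubly exponentially small in $k$. For independent uniform angles, this limits $k$ to $O(\log\log n)$.

Our hypothesis involves a different quantity.

**Definition 1.** The *coincidence level* $\rho\ge 0$ is given by
$$\rho^2=\max_{l\ne l'}\frac1{n^2}\#\{(i,j)\in[n]^2:\theta_{l,i}-\theta_{l,j}=\theta_{l',i}-\theta_{l',j}\},$$
with $\rho=0$ if $k=1$.

Outside a closed null set of configurations, only the pairs with $i=j$ are counted. Then $\rho\le n^{-1/2}$, however close $\delta$ is to $1$.

### 3.2 Summary of contributions

1. Theorem 1 gives exact recovery with no condition on $\delta$ or on the gaps between weights. For comparable weights, all but an exponentially small fraction of the angles are found in polynomial time when $d\gtrsim k^2$, and by exhaustive search when $d\gtrsim k\log k$.
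2. Proposition 1 shows that its error exponent is optimal, and that its condition on $\rho$ is optimal up to a constant factor.
3. Theorem 2 covers every configuration treated in [6], including those with large $\rho$. It replaces $\sqrt{\psi_j(\delta)}$ by a term linear in $\delta$ and removes the smallness conditions on $\delta$.

## 4 Exact recovery of $k$ groups of angles

### 4.1 Semidefinite method

The algorithm receives the data, $\lambda$, an accuracy $\varepsilon\in(0,1)$, and the smallest weight $p$ of interest. It does not need $k$ or the $p_l$.

Choose $\alpha\in(0,1/10]$ with $5\alpha+2\alpha\log(1/\alpha)\le\varepsilon/2$. Then choose $0<\xi\le\min\{10^{-4},\alpha/7\}$ with $4e\xi^2\le\alpha e^{-2/\alpha}$. Set
$$\gamma=\xi^2p,\qquad D=\alpha d,\qquad t=\Big\lceil\frac{3\log(5n)}{\log(Dp/2)}\Big\rceil.$$

Put each edge independently in $G^{(1)}$ with probability $\alpha$, and in $G^{(2)}$ otherwise. Let $\Lambda$ be the set of sums of measurements along paths of length at most $t$ in $G^{(1)}$. Let $X=[n]\times\Lambda$.

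A *partial assignment* is a set $\phi\subset[n]\times\mathbb T$ with at most one point $(i,\phi_i)$ over each vertex $i$. We identify it with its indicator vector, and write $\phi+c$ for its shift by $c$. It *satisfies* an edge $ij$ if both ends are assigned and $\phi_i-\phi_j=\Theta_{ij}$. For finitely supported $s:[n]\times\mathbb T\to\mathbb R$ and $Y\subset[n]\times\mathbb T$, define
$$\operatorname{val}(s)=\frac2{nD}\sum_{\{i,j\}\in G^{(1)}}\ \sum_{a-b=\Theta_{ij}}s_{(i,a)}s_{(j,b)},\qquad y_Y(s)=\frac1n\sum_{x\in Y}s_x.$$
Setting $s_x=0$ off $X$ makes these polynomials in the variables $(s_x)_{x\in X}$.

A *pseudo-expectation* is a linear functional $L$ on polynomials of degree at most six in these variables, such that:

- $L(1)=1$, and $L(q^2)\ge0$ whenever $\deg q\le3$;
- $L$ vanishes on multiples of $s_x^2-s_x$, and on multiples of $s_xs_{x'}$ for distinct $x,x'$ over the same vertex.

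Evaluation at a partial assignment in $X$ is an example. For affine $f,g$, write $f\preceq g$ if $L((g-f)q^2)\ge0$ whenever $\deg q\le2$. If $Y$ lies over a single vertex, then
$$0\preceq\sum_{x\in Y}s_x\preceq1,\tag{4.1}$$
because the sum and its complement are idempotent modulo the relations above. Hence moments of degree at most three are nonnegative, and
$$\sum_aL(s_xs_{x'}s_{(i,a)})\le L(s_xs_{x'}),\qquad\sum_{a,b}L(s_{(i,a)}s_{(j,b)})\le1.\tag{4.2}$$

**Algorithm 1.**

1. Split the edges, compute $X$, and start with an empty list.
2. Maximize $L(\operatorname{val})$, to within $\gamma$, over pseudo-expectations with $\hat p\,y_{\phi+c}\preceq200\gamma$ for all listed pairs $(\phi,\hat p)$ and all $c\in\mathbb T$. Let $V=L(\operatorname{val})$. If $V<3p/4$, go to Step 4.
3. For all $x,x'$ with $L(s_xs_{x'})>0$, form the partial assignment
$$\phi^{xx'}=\{x'':L(s_xs_{x'}s_{x''})>\tfrac12L(s_xs_{x'})\}.$$
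Let $\phi$ be one with the largest $\operatorname{val}$. Append $(\phi,V)$ to the list and return to Step 2.
4. In each listed $\phi$, repeatedly unassign any vertex that lies on fewer than $\xi pD$ satisfied edges of $G^{(1)}$. Call the result $\bar\phi$.
5. For each $\bar\phi$, output the vector whose entry at $v$ is the most frequent value of $\Theta_{vj}+\bar\phi_j$, over the assigned neighbours $j$ of $v$ in $G^{(2)}$. Ties and empty votes are resolved arbitrarily.

The *exhaustive version* restricts Step 2 to evaluations at partial assignments in $X$.

### 4.2 Main result

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $0<p\le p_1$ and $\rho\le c_\varepsilon p$. Suppose that either*

*(a) $dp^2\ge C_\varepsilon$, and Algorithm 1 is used; or*

*(b) $dp^2\ge C_\varepsilon p_1\log(2+d)$, and its exhaustive version is used.*

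*Then, with probability at least $1-C_\varepsilon n^{-\varepsilon/4}$, the output consists of one vector $\hat\theta_l$ for each $l$ in a set $J$, where*
$$\{l:p_l\ge p\}\subseteq J\subseteq\{l:p_l\ge p/2\},$$
*and*
$$\operatorname{err}(\hat\theta_l,\theta_l)\le n\,e^{-(1-\varepsilon)dp_l}\qquad\text{for all }l\in J.$$
*In particular, $\hat\theta_l$ equals $\theta_l$ up to a shift whenever $(1-\varepsilon)dp_l>\log n$. In case (a), the running time on this event is $n^{O(1)}$, with an absolute exponent.*

We comment on the scope of the theorem.

1. Taking $C_\varepsilon\ge c_\varepsilon^{-2}$, condition (a) gives $n^{-1/2}\le c_\varepsilon p$. So for almost every configuration of angles, (a) is the only hypothesis. Discrete configurations are covered too. For example, independent uniform angles on a grid of $Q$ points have $\rho^2\to1/Q$ as $n\to\infty$.
2. For weights of order $1/k$, case (a) allows $k$ of order $\sqrt d$. It also allows bounded $d$.
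3. The threshold $dp_l=\log n$ is attained in polynomial time whenever $p_l\ge p\ge C_\varepsilon/\log n$. For weights of order $1/k$, case (b) attains it for $k$ up to a small power of $n$.
4. The proof does not use commutativity. Reading $a-b$ as $ab^{-1}$ and $a+b$ as $ab$, it applies to every infinite compact metrizable group with Haar outliers, such as SO(3). Other groups, sparse graphs and semidefinite methods are all among the directions proposed in [6].

### 4.3 Proof of Theorem 1

Take $c_\varepsilon=\xi^2$, and let $C_0$ be large in terms of $\varepsilon$. If $C_\varepsilon$ is large enough, then
$$\rho\le\gamma,\qquad\gamma D\ge C_0\log(2+d),\qquad\gamma^2D\ge\begin{cases}C_0&\text{in case (a)},\\ C_0p_1\log(2+d)&\text{in case (b)}.\end{cases}\tag{4.3}$$
In particular, at most $2/p\le d\le n$ groups have $p_l\ge p/2$.

A *sheet* of group $l$ is a set $K=\{(i,\theta_{l,i}+c):i\in[n]\}$, and its weight is $p_K=p_l$. The sheets of one group partition $[n]\times\mathbb T$. By Definition 1, distinct sheets satisfy $|K\cap K'|\le\rho n$. The population counterpart of $\operatorname{val}$ is the *agreement*
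$$\operatorname{agr}(s)=\sum_Kp_Ky_K(s)^2,$$
where the sum runs over the sheets of all groups and has finitely many nonzero terms.

The first lemma says that large agreement cannot be assembled from small pieces of many sheets.

**Lemma 1.** *Every pseudo-expectation satisfies, with $u=L(\operatorname{agr})$,*
$$\sum_{K\ne K'}p_Kp_{K'}L(y_{K\cap K'}^2)\le\rho^2,\qquad\sum_Kp_K^2L(y_K^3)\ge u(u-\rho).\tag{4.4}$$
*Every partial assignment satisfies*
$$\operatorname{agr}(\phi)\le\frac{|\phi|}n\Big(\max_Kp_Ky_K(\phi)+\rho\Big).\tag{4.5}$$

Next we compare the data with the population. To *trim* a graph drawn from $G(n,D/n)$ means to delete all edges at vertices of degree above $20D$.

**Lemma 2.** *Consider the model with edge probability $D/n$, for any $3\le D\le n$. Let $G'$ be the trimmed graph and $H'$ its measurement matrix. Let $A'$ be the adjacency operator on $[n]\times\mathbb T$ that joins $(i,a)$ to $(j,b)$ when $ij\in G'$ and $a-b=\Theta_{ij}$. With probability $1-O(n^{-2})$:*

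*(i) trimming deletes at most $20n$ edges, and $\|\operatorname{Adj}(G')-\frac Dn\mathbf 1\mathbf 1^\top\|\le C\sqrt D$;*

*(ii) every $f:[n]\times\mathbb T\to\mathbb R$ supported on at most $n^{11}$ points satisfies*
$$|\langle f,A'f\rangle-Dn\operatorname{agr}(f)|\le C\sqrt D\,\|f\|_2^2;$$

*(iii) $\|H'-D\sum_lp_lz_lz_l^*\|\le C\sqrt D$.*

Part (ii) holds for all supports at once, so it applies to the data-dependent set $X$.

For $B\subseteq[n]$ and a partial assignment $\phi$, let $N_B(\phi)$ count the edges of $G^{(1)}$ that meet $B$ and are satisfied by $\phi$. Let $M_B(\phi)$ be the expectation of this count when $\phi$ is held fixed.

**Lemma 3.** *Fix $l$ and $\tau\in(0,1]$. With probability at least $1-n^{-3}$,*
$$\tau N_B(\phi)\le(e^\tau-1)M_B(\phi)+|B|\log\frac{e^2n(1+D)}{|B|}+4\log n$$
*for every nonempty $B$ and every partial assignment $\phi$ that coincides outside $B$ with a sheet of group $l$.*

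These two lemmas yield the properties of $G^{(1)}$ that the algorithm needs.

**Lemma 4.** *With probability $1-O(1/n)$, the following hold.*

*(i) If $p_K\ge p/2$, then $\operatorname{val}(\phi)\ge p_Ky_K(\phi)^2-\gamma/2$ for every partial assignment $\phi$.*

*(ii) Every group with $p_l\ge p/2$ has a sheet $K$ with $\operatorname{val}(K\cap X)\ge p_l-\gamma$.*

*(iii) $L(\operatorname{val})\le L(\operatorname{agr})+\gamma$ for every evaluation at a partial assignment in $X$. In case (a), this holds for every pseudo-expectation, and $G^{(1)}$ has at most $n^{10}$ paths of length at most $t$.*

*(iv) The conclusion of Lemma 3 holds with $\tau=1$ for every $l$ with $p_l\ge p/2$.*

On this event, the analysis of Steps 2–4 is deterministic.

**Lemma 5.** *On the event of Lemma 4, the final list has one pair $(\phi,\hat p)$ for each $l$ in a set $J$ as in Theorem 1. For that pair, some sheet $K$ of group $l$ satisfies*
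$$|\hat p-p_l|\le65\gamma,\qquad\operatorname{val}(\phi)\ge p_l-65\gamma,\qquad p_l(1-y_K(\phi))\le65\gamma,\tag{4.6}$$
$$p_{K'}y_{K'}(\phi)\le1000\gamma\qquad\text{for all sheets }K'\ne K.\tag{4.7}$$

**Lemma 6.** *In the setting of Lemma 5, $|\bar\phi\cap K|\ge(1-6\xi)n$ and $|\bar\phi\setminus K|\le\gamma n$.*

**Lemma 7.** *Condition on $G^{(1)}$ and its measurements. Suppose that the conclusion of Lemma 6 holds and that all degrees in $G^{(1)}$ are at most $2\alpha n$. At each vertex, the value prescribed by $K$ is the unique winner of the vote with probability at least $1-2e^{-(1-\varepsilon/2)dp_l}$.*

Lemmas 1–7 are proved in Appendix B.

By the Chernoff bound, the degree condition of Lemma 7 fails with probability at most $ne^{-\alpha n/3}$. Condition as in that lemma and fix $l\in J$. Let $Y_l$ count the vertices where the correct value is not the unique winner, and put $b_l=ne^{-(1-\varepsilon)dp_l}$. Then
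$$\mathbb EY_l\le2b_le^{-\varepsilon dp_l/2}\le b_l/2,$$
and $\operatorname{Var}Y_l\le2\,\mathbb EY_l$ by (A.1). Markov's inequality for $b_l<1$ and Chebyshev's inequality for $b_l\ge1$ give
$$\mathbb P(Y_l>b_l)\le\frac{16e^{-\varepsilon dp_l/2}}{\max\{1,b_l\}}\le16n^{-\varepsilon/4}e^{-\varepsilon dp_l/4}.$$
The last step uses $\max\{1,b_l\}\ge(ne^{-dp_l})^{\varepsilon/4}$. By (4.3), $\sum_{l\in J}e^{-\varepsilon dp_l/4}\le de^{-\varepsilon dp/8}\le1$. A union bound proves the error estimate.

It remains to bound the running time in case (a). By Lemma 4(iii), $X$ is computed in polynomial time and $|X|\le n^{11}$. Step 2 runs at most $n+1$ times. Only shifts $c\in\Lambda-\Lambda$ give nontrivial constraints, so it is a semidefinite program of polynomial size.

Its variables, the moments of the reduced monomials, lie in $[-1,1]$ by Cauchy–Schwarz. The uniform distribution on partial assignments with at most three points is strictly feasible, with margin $n^{-O(1)}$. The ellipsoid method [10] therefore finds a feasible $\gamma$-optimal solution in polynomial time. Steps 3–5 are also polynomial. ∎

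## 5 The spectral method under approximate orthogonality

Orthogonality does not imply that $\rho$ is small, as angles in $\{0,\pi\}$ show. The next theorem holds for all angles.

**Theorem 2.** *Let $d\ge3$ and $k<n$. Put $g_j=\min\{|p_j-p_l|:1\le l\le k+1,\ l\ne j\}$, and let $v_j$ be the $j$-th unit eigenvector of the trimmed matrix $H'$. With probability $1-O(n^{-2})$, every $j\le k$ with $g_j>0$ satisfies*
$$|\langle v_j,z_j\rangle|^2\ge1-\frac{4(\delta+C/\sqrt d)^2}{g_j^2}.$$

For $d\ge\log n$, the Chernoff bound gives $H'=H$ with probability $1-O(n^{-2})$. The theorem then applies to the algorithm of [6] unchanged, and it confirms the belief expressed there that the requirement on $\delta$ was pessimistic.

*Proof.* Let $M=\sum_lp_lz_lz_l^*$ and $\Delta=\delta+\|H'/d-M\|$. By Lemma 2(iii), $\Delta\le\delta+C/\sqrt d$.

The nonzero eigenvalues of $M$ are those of the matrix $(\sqrt{p_lp_{l'}}\langle z_l,z_{l'}\rangle)_{l,l'}$. This matrix is within $\delta\sum_lp_l\le\delta$ of $\operatorname{diag}(p_l)$ in Frobenius norm. By Weyl's inequality, the $i$-th eigenvalue of $H'/d$ is within $\Delta$ of $p_i$, where $p_i=0$ for $i>k$.

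Also $\|Mz_j-p_jz_j\|\le\delta$, so $\|(H'/d-p_j)z_j\|\le\Delta$. Put $\sigma=(1-|\langle v_j,z_j\rangle|^2)^{1/2}$. Expanding $z_j$ in the eigenvectors of $H'$ gives $(g_j-\Delta)\sigma\le\Delta$. Hence $g_j\sigma\le2\Delta$. ∎

## 6 Lower bounds

**Proposition 1.**

*(i) Let the angles be independent and uniform, and let $dp_l\le(1-\varepsilon)\log n$ for a fixed $\varepsilon>0$. For any estimator returning a finite list, with probability $1-o(1)$ every listed vector $\hat\theta$ has $\operatorname{err}(\hat\theta,\theta_l)\ge\frac14ne^{-dp_l}$.*

*(ii) Let $k\ge4$, let $k!$ divide $n$, and let all weights equal $p=1/k$. There are two configurations $\theta,\theta'$ with $\rho\le2p$ that give the same law of the data, although $\operatorname{err}(\theta_l,\theta'_m)\ge n/k$ for all $l,m$.*

*(iii) Let $k=3$, let $3$ divide $n$, and let the weights be equal. There are two configurations with $\delta=0$ that give the same law, although $|\langle z_l,z'_m\rangle|^2=1/3$ for all $l,m$.*

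The proof is in Appendix C. Part (i) matches the exponent and the threshold of Theorem 1. Part (ii) shows that the theorem fails with $2$ in place of $c_\varepsilon$, even on the complete graph. Part (iii) shows that orthogonality alone cannot handle equal weights.

## 7 Conclusion and open problems

When coincidences are rare and condition (a) or (b) holds, hiding the group of each measurement costs nothing in the leading error exponent. Two questions remain.

**Efficient recovery with fewer measurements.** We do not know whether polynomial time is possible for all configurations with $\rho\lesssim1/k$ when $k\log k\ll d\ll k^2$.

**Practical and stable algorithms.** The running time of Algorithm 1 has a large exponent. Its analysis also uses the fact that inliers are exact, as they are in the model of [6]. A fast method that tolerates perturbed inliers would be valuable.

## A Concentration tools

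We use the following special case of [14, Theorem 2.1].

**Theorem 3** (Le, Levina and Vershynin). *Let $A$ be the adjacency matrix of $G(n,D/n)$, and let $r\ge1$. With probability at least $1-n^{-r}$, the following holds for every set of at most $10n/D$ vertices. If deleting the edges at these vertices leaves a graph with adjacency matrix $\tilde A$ and maximum degree $\tilde D$, then*
$$\|\tilde A-\mathbb EA\|\le Cr^{3/2}\big(\sqrt D+\sqrt{\tilde D}\big).$$

Next, attach independent random variables to the pairs of vertices. Let $I_v$ be an indicator that depends only on the pairs containing $v$. In the orthogonal Hoeffding decomposition, a nonempty set of pairs contributes to at most two of the $I_v$. Therefore
$$\operatorname{Var}\sum_vI_v\le2\sum_v\operatorname{Var}I_v\le2\,\mathbb E\sum_vI_v.\tag{A.1}$$

## B Proofs from Section 4

### B.1 Proof of Lemma 1

Distinct sheets of one group are disjoint. For $l\ne l'$, the sum of $y_{K\cap K'}^2$ over sheets $K$ of group $l$ and $K'$ of group $l'$ equals
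$$\frac1{n^2}\sum_{i,j}\sum_{a,b}s_{(i,a)}s_{(j,b)}\,\mathbf 1\{a-b=\theta_{l,i}-\theta_{l,j}=\theta_{l',i}-\theta_{l',j}\}.$$
By (4.2), its pseudo-expectation is at most $\rho^2$. Summing with weights $p_lp_{l'}$ gives the first bound in (4.4).

Define
$$f_i=\sum_as_{(i,a)}\sum_{K\ni(i,a)}p_Ky_K.$$
Then $\operatorname{agr}=\frac1n\sum_if_i$, so $\frac1n\sum_if_i^2-\operatorname{agr}^2$ is a sum of squares of quadratics. Modulo the relations,
$$\frac1n\sum_if_i^2=\sum_Kp_K^2y_K^3+\sum_{K\ne K'}p_Kp_{K'}\,y_Ky_{K'}\,y_{K\cap K'}.$$
Let $\sigma=L(\operatorname{agr}^2)^{1/2}$, so that $\sigma\ge u\ge0$. By Cauchy–Schwarz and the first bound, the last sum has pseudo-expectation at most
$$\rho\Big(\sum_{K,K'}p_Kp_{K'}L(y_K^2y_{K'}^2)\Big)^{1/2}=\rho\sigma.$$
Thus $\sum_Kp_K^2L(y_K^3)\ge\sigma(\sigma-\rho)$, which proves the second bound when $u\ge\rho$. When $u<\rho$, it follows from $L(y_K^3)\ge0$.

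At a partial assignment $\phi$, at most $|\phi|$ of the $f_i$ are nonzero. The same computation then gives
$$\operatorname{agr}^2\le\frac{|\phi|}n\Big(\sum_Kp_K^2y_K^3+\rho\operatorname{agr}\Big)\le\frac{|\phi|}n\Big(\max_Kp_Ky_K+\rho\Big)\operatorname{agr}.$$
This proves (4.5). ∎

### B.2 Proof of Lemma 2

**Trimming.** Let $h=\lceil n/D\rceil$. A given set of $h$ vertices meets at least $10Dh$ edges with probability at most $(e/10)^{10Dh}$. There are at most $(eD)^h$ such sets. So the event $\mathcal E$ that each of them meets fewer than $10Dh\le20n$ edges has probability at least $1-e^{-n}$.

On $\mathcal E$, at most $h-1\le n/D$ vertices have degree above $20D$, and at most $20n$ edges are deleted. Theorem 3 with $r=2$ now gives (i).

**Centering.** Let $A_l$ be the operator that $A'$ would be if every edge of $G'$ carried the offset of group $l$. It acts as $\operatorname{Adj}(G')$ on each sheet of that group. By (i),
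$$\Big|\sum_lp_l\langle f,A_lf\rangle-Dn\operatorname{agr}(f)\Big|\le C\sqrt D\,\|f\|_2^2.$$
It remains to control $R=A'-\sum_lp_lA_l$. This is a bounded self-adjoint operator on $\ell^2([n]\times\mathbb T)$, with counting measure, and it commutes with shifts. For $ij\in G'$, its entry at $((i,a),(j,b))$ is $r_{ij}(a-b)$, where
$$r_{ij}(g)=\mathbf 1\{\Theta_{ij}=g\}-\sum_lp_l\mathbf 1\{\theta_{l,i}-\theta_{l,j}=g\}.$$
Given $G$, these functions are independent across edges. They have finite support and $\ell^1$ norm at most $2$. Since the outlier law has no atoms, $\mathbb E[r_{ij}(g)\mid G]=0$ for every fixed $g$.

**Moments.** Let $m=\lceil\log n\rceil$ and $Z=\sum_i\|R^m\mathbf e_{(i,0)}\|_2^2$, where $\mathbf e_x$ is the unit vector at $x$. Then $Z$ is a sum over closed walks of length $2m$ in $G'$. Each term is the convolution of the $r_{ij}$ along the walk, evaluated at $0$, so its modulus is at most $4^m$.

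Suppose a walk uses some edge $ij$ exactly once. Conditionally on the other measurements, its term is a fixed finite linear combination of values of $r_{ij}$, and so has mean zero. Hence $\mathbb E[Z\mid G]\le4^mW$, where $W$ counts the closed walks that use no edge exactly once.

To bound $W$, give the edges of $G$ independent weights $\omega$, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Let $\Omega$ be the weighted adjacency matrix of $G'$. Since $\mathbb E\omega=0$ and $\mathbb E\omega^j\ge1$ for $j\ge2$,
$$W\le\mathbb E_\omega\operatorname{tr}\Omega^{2m}\le n\,\mathbb E_\omega\|\Omega\|^{2m}.$$

The edges of weight $2$ and those of weight $-1$ form Erdős–Rényi graphs with edge probabilities $D/(3n)$ and $2D/(3n)$. Their weighted expectations cancel. Apply Theorem 3 to both, with the set of vertices trimmed from $G$. This gives
$$\mathbb P\big(\mathcal E,\ \|\Omega\|>Cr^{3/2}\sqrt D\big)\le2n^{-r}\qquad(r\ge1).$$
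Using $n^{-r}\le e^{-rm/2}$, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Omega\|^{2m}\big]\le(CD)^m\Big(1+2\sum_{r\ge1}\big((r+1)^3e^{-r/2}\big)^m\Big),$$
and the last factor is at most $C^m$. By Markov's inequality, $Z\le n^3(CD)^m$ with probability $1-O(n^{-2})$.

**Conclusion.** Let $f$ be a unit vector supported on at most $n^{11}$ points. The spectral theorem, the triangle inequality and shift invariance give
$$|\langle f,Rf\rangle|^{2m}\le\|R^mf\|_2^2\le\|f\|_1^2\,Z\le n^{14}(CD)^m.$$
Taking $2m$-th roots proves (ii).

For (iii), let $U_l=\operatorname{diag}(e^{\iota\theta_{l,i}})$ and $R_0=H'-\sum_lp_lU_l\operatorname{Adj}(G')U_l^*$. Given $G$, the entries of $R_0$ on the edges of $G'$ are independent, centered and bounded by $2$. So $\mathbb E[\operatorname{tr}R_0^{2m}\mid G]\le4^mW$, and $\|R_0\|\le C\sqrt D$ with probability $1-O(n^{-2})$. Together with (i), this proves (iii). ∎

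### B.3 Proof of Lemma 3

Fix $B$ with $|B|=b$, and contract its complement, if nonempty, to one vertex. A forest on the contracted vertex set can be encoded by giving each vertex of $B$ either a parent in $[n]$ or no parent. So the probabilities that the various forests are present in $G^{(1)}$ sum to at most $(1+D)^b$.

Condition on the presence of one forest and on its measurements. Together with the offsets of $\theta_l$ outside $B$, these prescribe an offset for every pair of vertices in the same tree. Let $N'$ count the non-forest pairs that meet $B$, lie in one tree, and are edges carrying the prescribed offset.

Conditionally, $N'$ is a sum of independent indicators. If $M'$ is its conditional mean, then $\exp(\tau N'-(e^\tau-1)M')$ has conditional mean at most $1$. Apply Markov's inequality, and sum over the forests, the $\binom nb\le(en/b)^b$ sets $B$, and $b$. With probability at least $1-n^{-3}$, every present forest satisfies
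$$\tau N'\le(e^\tau-1)M'+b\log\frac{en(1+D)}b+4\log n.$$

Given $\phi$, take a spanning forest, after contraction, of its satisfied edges that meet $B$. The offsets prescribed by this forest are those of $\phi$. Therefore $N_B(\phi)\le N'+b$ and $M'\le M_B(\phi)$. ∎

### B.4 Proof of Lemma 4

Part (iv) follows from Lemma 3 and a union bound.

**Parts (i) and (ii).** Let $p_l\ge p/2$ and $D_l=Dp_l$, which is large by (4.3). The graph $G_l\cap G^{(1)}$ has law $G(n,D_l/n)$. Let $F$ be its adjacency matrix after trimming. By Lemma 2(i), with probability $1-O(1/n)$,
$$\Big\|F-\frac{D_l}n\mathbf 1\mathbf 1^\top\Big\|\le C\sqrt{D_l}\qquad\text{for all such }l.$$
Let $U$ be the set of vertices where $\phi$ agrees with a sheet $K$ of group $l$. Every edge of $F$ inside $U$ is satisfied, so
$$\operatorname{val}(\phi)\ge\frac{\mathbf 1_U^\top F\mathbf 1_U}{nD}\ge p_ly_K(\phi)^2-C\sqrt{p_l/D}.$$
With (4.3), this proves (i).

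By Weyl's inequality, the top eigenvalue $\nu$ of $F$ is at least $D_l/2$, and the others have modulus at most $C\sqrt{D_l}\le\nu D_l^{-1/3}$. By the Davis–Kahan theorem, the top unit eigenvector $v$ can be chosen within $C/\sqrt{D_l}$ of $\mathbf 1/\sqrt n$. So $v_i\ge1/(2\sqrt n)$ at all but $Cn/D_l$ vertices. For any two such vertices,
$$(F^t)_{ij}\ge\nu^t\Big(\frac1{4n}-D_l^{-t/3}\Big)>0.$$
They are thus joined by a path of group $l$ of length at most $t$, and $\theta_{l,i}-\theta_{l,j}\in\Lambda$. Fixing $j$ gives a sheet $K$ with $|K\cap X|\ge(1-C/D_l)n$. By (i), $\operatorname{val}(K\cap X)\ge p_l-2C/D-\gamma/2\ge p_l-\gamma$.

**Part (iii), case (a).** Here $Dp/2\ge\sqrt D$, so $D^t\le D(5n)^6$. The expected number of paths of length at most $t$ is at most $2nD^t=O(n^8)$. With probability $1-O(n^{-2})$ there are at most $n^{10}$, and then $|X|\le n^{11}$.

The matrix $(L(s_xs_{x'}))_{x,x'\in X}$ is positive semidefinite with trace at most $n$. Apply Lemma 2(ii) for $G^{(1)}$ to its eigenvectors, and bound the contribution of the trimmed edges by (4.2). This gives
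$$L(\operatorname{val})\le L(\operatorname{agr})+\frac C{\sqrt D}+\frac{40}D\le L(\operatorname{agr})+\gamma.$$

**Part (iii), case (b).** Apply Lemma 3 with $B=[n]$ and $\tau=\gamma/(4p_1)$. We have $2M_{[n]}(\phi)/(nD)\le\operatorname{agr}(\phi)$, and $\operatorname{agr}(\phi)\le2p_1$ by (4.5). Since $e^\tau-1\le\tau+\tau^2$,
$$\operatorname{val}(\phi)\le\operatorname{agr}(\phi)+2\tau p_1+\frac{C\log(2+D)}{\tau D}\le\operatorname{agr}(\phi)+\gamma.\qquad∎$$

### B.5 Proof of Lemma 5

We use induction on the rounds. Suppose the listed pairs satisfy (4.6) and (4.7) for distinct groups of weight at least $p/2$. Call these groups and their sheets *old*, and all others *new*. Let $P$ be the largest new weight, or $0$ if there is none. Recall that $\gamma\le10^{-8}p$.

**Effect of the constraints.** Let $(\phi,\hat p)$ be listed, with group $l$ and sheet $K$. Then $p_l/2\le\hat p\le2p_l$. By (4.1) and (4.6), $y_{K+c}\preceq y_{\phi+c}+65\gamma/p_l$ for all $c$. So every feasible $L$ satisfies
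$$p_{K'}y_{K'}\preceq500\gamma\qquad\text{for all old sheets }K'.\tag{B.1}$$
A new sheet $K'$ has
$$\hat p\,y_{\phi+c}(K')\le2p_l(\rho+65\gamma/p_l)\le200\gamma.$$
Hence evaluation at $K'\cap X$ is feasible. By Lemma 4(ii), $V\ge P-2\gamma$ whenever $P\ge p/2$. In particular, the loop does not stop while $P\ge p$.

**The value of the program.** Suppose the loop does not stop, so that $V\ge3p/4$. Put $u=L(\operatorname{agr})\ge V-\gamma$ and $S=\sum_Kp_K^2L(y_K^3)$.

Every sheet satisfies $p_Ky_K\preceq\max\{P,p/2\}$, so $S\le u\max\{P,p/2\}$. By (4.4), $V\le u+\gamma\le\max\{P,p/2\}+2\gamma$. It follows that
$$P\ge\tfrac34p-2\gamma,\qquad|V-P|\le2\gamma,\qquad u\ge P-3\gamma,\qquad S\ge u(P-4\gamma).$$

Split $u$ and $S$ into their sums over old and new sheets. We have $S_{\rm new}\le Pu_{\rm new}$, and $2S_{\rm old}\le Pu_{\rm old}$ by (B.1). Thus $S_{\rm old}\le Pu-S\le4\gamma u$, and
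$$S_{\rm new}\ge u(P-8\gamma)\ge P^2-11\gamma P.$$

**Rounding.** When $L(s_xs_{x'})>0$, let $w^{xx'}$ be the vector with entries $L(s_xs_{x'}s_{x''})/L(s_xs_{x'})\in[0,1]$ at $x''\in X$, and zero elsewhere. By (4.2), the remaining pairs contribute nothing to $S$, so
$$S_{\rm new}=\sum_{x,x'}\frac{L(s_xs_{x'})}{n^2}\sum_{\text{new }K\ni x,x'}p_K^2\,y_K(w^{xx'}).$$

In each inner sum, keep only one heaviest sheet $K^*$. Every discarded term is at most $p_Kp_{K^*}$. The total loss is therefore at most
$$\sum_{K\ne K'}p_Kp_{K'}L(y_{K\cap K'}^2)\le\rho^2\le\gamma P.$$
The outer weights sum to at most $1$. So some pair $x,x'$ and some new sheet $K$ satisfy $p_K^2y_K(w^{xx'})\ge P^2-12\gamma P$.

This forces $p_K\ge P-12\gamma$ and $y_K(w^{xx'})\ge1-12\gamma/P$. Thresholding at $1/2$ gives $y_K(\phi^{xx'})\ge1-24\gamma/P$. By Lemma 4(i), $\operatorname{val}(\phi^{xx'})\ge P-61\gamma$.

**The selected assignment.** The assignment $\phi$ chosen in Step 3 thus has $\operatorname{val}(\phi)\ge P-61\gamma$. By Lemma 4(iii) and (4.5), some sheet $K$ has $p_Ky_K(\phi)\ge P-63\gamma$.

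Testing (B.1) with $q=s_xs_{x'}$ gives $p_{K'}y_{K'}(w^{xx'})\le500\gamma$ for every old sheet $K'$ and every pair $x,x'$. Since $\phi^{xx'}\le2w^{xx'}$ entrywise, $p_{K'}y_{K'}(\phi)\le1000\gamma$ for all old $K'$. So $K$ is new.

The group $l$ of $K$ satisfies $p/2\le P-63\gamma\le p_l\le P$, and (4.6) follows. Any other new sheet has
$$p_{K'}y_{K'}(\phi)\le P(\rho+63\gamma/p_l)\le127\gamma.$$
This proves (4.7) and completes the induction. Each round uses up a new group, so the loop ends, and it ends with $P<p$. ∎

### B.6 Proof of Lemma 6

Each deletion loses fewer than $\xi pD$ satisfied edges, so $\operatorname{val}(\bar\phi)\ge p_l-65\gamma-2\xi p$. By Lemma 4(iii) and (4.5), some sheet $K'$ has $p_{K'}y_{K'}(\bar\phi)\ge p_l-3\xi p$. By (4.7), this sheet is $K$. Since $p_l\ge p/2$, the first claim follows.

Let $B$ be the vertex set of $\bar\phi\setminus K$. Let $\chi$ equal $\bar\phi$ on $B$ and $K$ elsewhere. Since $\chi\supseteq\bar\phi$, the stopping rule of Step 4 gives $N_B(\chi)\ge\xi pD|B|/2$.

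Every sheet through a point of $\bar\phi\setminus K$ meets $K$ in at most $\rho n$ points. So the pairs with exactly one end in $B$ contribute at most $\rho D|B|$ to $M_B(\chi)$. By (4.5) and (4.7), the pairs inside $B$ contribute at most
$$\tfrac12Dn\operatorname{agr}(\bar\phi\setminus K)\le\tfrac12D|B|(1000\gamma+\rho).$$
Thus $M_B(\chi)\le502\gamma D|B|$.

If $|B|\ge\gamma n$, Lemma 4(iv) yields
$$\frac{\xi pD}2\le870\gamma D+\log\frac{e^2(1+D)}\gamma+\frac{4\log n}{\gamma n}\le1000\gamma D.$$
The last step uses (4.3), together with $1/\gamma\le D$ and $(\log n)/n\le(\log D)/D$. This is impossible, because $\gamma=\xi^2p$ and $\xi\le10^{-4}$. ∎

### B.7 Proof of Lemma 7

Under the conditioning, the pairs outside $G^{(1)}$ belong to $G^{(2)}$ independently, with probability
$$\frac{(1-\alpha)\lambda}{1-\alpha\lambda}\in[(1-\alpha)\lambda,\ \lambda].$$
Their measurements keep the original law. Fix a vertex $v$, and put $r=\lceil\alpha dp_l\rceil\le2\alpha dp_l$.

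At least $(1-6\xi-2\alpha)n-1\ge(1-3\alpha)n$ correctly assigned vertices are available as neighbours of $v$. So the number $N$ of correct votes is a sum of independent indicators with mean at least $(1-4\alpha)dp_l$. By the choice of $\alpha$,
$$\mathbb P(N\le r)\le\alpha^{-r}\,\mathbb E\alpha^N\le\alpha^{-r}e^{-(1-\alpha)(1-4\alpha)dp_l}\le e^{-(1-\varepsilon/2)dp_l}.$$

Now fix a wrong value $b$. Every sheet through $(v,b)$ meets $K$ in at most $\rho n$ points, and at most $\gamma n$ vertices are wrongly assigned. So the expected number of votes for $b$ is at most $2\gamma d$.

If some wrong value receives more than $r$ votes, then some vertex $j$ casts a wrong vote that $r$ others repeat. Condition on the vote of $j$ and sum over $j$. This bounds the probability by
$$d\,\frac{(2\gamma d)^r}{r!}\le d\Big(\frac{4e\xi^2}\alpha\Big)^r\le de^{-2dp_l}\le e^{-dp_l}.$$
Outside these two events, the correct value is the unique winner. ∎

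## C Proof of Proposition 1

**Part (i).** The expected number of isolated vertices of $G_l$ is $n(1-\lambda p_l)^{n-1}=(1+o(1))ne^{-dp_l}$, which tends to infinity. By (A.1), their number is at least half its mean with probability $1-o(1)$.

Condition on the data, on $G_l$, and on the angles of group $l$ at the non-isolated vertices. The angles of group $l$ at the isolated vertices remain independent and uniform. Almost surely, no shift of a listed vector is correct at two of them.

**Part (ii).** Choose $c_1,\dots,c_{k-1}\in\mathbb T$ with no nontrivial integer relation, and set $c_k=-\sum_{l<k}c_l$. The only integer relations among $c_1,\dots,c_k$ then have all coefficients equal. For each $k$-cycle $\pi$ on $[k]$, define $x^\pi\in\mathbb T^k$ by $x^\pi_1=0$ and $x^\pi_{\pi(l)}=x^\pi_l+c_l$. This is consistent because $\sum_lc_l=0$.

Call $n/k$ vertices special, and divide the others equally among the $(k-1)!$ cycles. A vertex of type $\pi$ has the angles $(x^\pi_l)_l$ in both configurations. A special vertex has the angles $0$ in $\theta$ and $(-c_l)_l$ in $\theta'$.

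The offsets from a vertex of type $\pi$ to a special vertex are $(x^\pi_l)_l$ in $\theta$ and $(x^\pi_{\pi(l)})_l$ in $\theta'$. All other offsets are unchanged. Since the weights are equal, the two laws coincide.

To bound $\rho$, fix $l\ne l'$. Then $x^\pi_{l'}-x^\pi_l=c_l+\sum_{m\in I}c_m$, where $I$ is the set of indices passed strictly between $l$ and $l'$ along $\pi$. Distinct sets $I$ give distinct values. None of them equals $0$ or $c_l-c_{l'}$, the values at special vertices. For uniform $\pi$, a given set $I$ of size $s$ has probability $\big[(k-1)\binom{k-2}s\big]^{-1}$. So in both configurations
$$\rho^2\le\frac1{k^2}+\Big(\frac{k-1}k\Big)^2\frac1{(k-1)^2}\sum_{s=0}^{k-2}\binom{k-2}s^{-1}\le\frac4{k^2}.$$

Finally, $\operatorname{err}(\theta_l,\theta'_l)=n/k$. For $m\ne l$, we have $\operatorname{err}(\theta_l,\theta'_m)\ge n-\rho n-n/k\ge n/k$.

**Part (iii).** Take $\theta_{l,i}=2\pi li/3$ and $\theta'_{l,i}=2\pi(li+i^2)/3$. Both families are orthogonal. In both, the three offsets of a pair $i,j$ vanish if $i\equiv j\pmod3$, and otherwise run through all multiples of $2\pi/3$. So the laws coincide. Each $\langle z_l,z'_m\rangle$ is one third of a quadratic Gauss sum modulo $3$, and hence has modulus $1/\sqrt3$. ∎
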